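# Which updating rules obey weak subset independence?

Claude

*Autonomous unpublished manuscript*

## Abstract

Uffink showed that the Shore–Johnson axioms, with system independence restricted to systems known to be independent, lead to the maximization of Rényi entropies. His argument presupposes a smooth functional and uses a strong form of subset independence. We determine what the weak form allows, for rules on finite state spaces and closed convex constraints that exclude no state. No functional is presupposed. We assume only that the rule is continuous, and that it keeps its answer when the constraint is narrowed to one that still contains that answer.

Without system independence, the axioms then hold exactly for the rules that minimize a strictly convex divergence over unnormalized measures and normalize afterwards. This refutes a conjecture of Uffink and supplies the correct class. With system independence, they hold exactly for maximum relative entropy and a two-parameter family of ratios of power means. The Rényi rules form two edges of this family, and strong subset independence selects them without any use of system independence. We also give conditions under which the rules pass to the continuum by refinement of partitions.

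## 1 Introduction

When new information confines a probability distribution to a given set, a rule is needed to choose one member of that set. Shore and Johnson (1980) argued that a few consistency axioms leave only the maximum relative entropy principle (MREP). Uffink (1995) objected that they had applied their axiom of system independence to systems not known to be independent. His Theorem 2 states that, once this is repaired, the admissible rules are those which maximize a relative Rényi entropy. A related criticism had been made by Karbelkar (1986).

Two premises of that theorem deserve attention. First, the rule is assumed from the outset to maximize a functional smooth enough for Lagrange multipliers. Secondly, subset independence comes in two versions. The weak one concerns information about conditional distributions only. The strong one also covers information that fixes the probabilities of the conditioning sets. Uffink displays the weak version as his axiom, and notes in his footnote 10 that the argument needs the strong one. At the end of his section 6 he conjectures that the weak version, with system independence omitted, characterizes the rules that maximize

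$$\sum_i p_i\,\phi(q_i/p_i) \tag{1}$$

for strictly concave $\phi$. Here $p$ is the prior and $q$ the posterior.

Other characterizations also pass through a sum over states. Csiszár (1991) derives such sums from a locality axiom, without presupposing a functional. Jizba and Korbel (2019, 2026) obtain the Rényi class from a sum form and system independence. Trésor, van de Laar and de Vries (2026) start from an ordering of measures with a locality property. They obtain the expressions (1), and then the Rényi class from a scale axiom akin to strong subset independence. Dominiak, Kovach and Tserenjigmid (2025) characterize the same two classes among minimum distance rules.

The purpose of this paper is to classify the rules allowed by the weak axiom, which to our knowledge has not been done. The answer is not given by the sums (1). In fact the conjectured class and the correct class have only the Rényi rules in common.

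Section 2 states the axioms. Section 3 gives the classification without system independence, and section 4 the classification with it. Section 5 locates the Rényi rules. Sections 6 and 7 treat the continuum and the Judy Benjamin problem, and section 8 concludes. The proofs are in the appendix.

## 2 The consistency axioms

A *problem* consists of a finite set $S$, a strictly positive prior $p$ on $S$, and a closed convex set $I$ of distributions on $S$. Unless we say otherwise, $I$ is *regular*, meaning that it contains a strictly positive distribution. The posterior itself may have zeros.

**1. Uniqueness.** The rule assigns to each problem one posterior $I\circ p\in I$.

**2. Invariance.** Let $\pi:S'\to S$ be onto, and let $p$ be the image of a prior $p'$. For $q$ on $S$ put $q^\pi_j=q_{\pi(j)}p'_j/p_{\pi(j)}$, and let $I^\pi=\{q^\pi:q\in I\}$. Then $I^\pi\circ p'=(I\circ p)^\pi$.

For bijective $\pi$ this is invariance under relabelling. In general it is the finite counterpart of coordinate invariance. If states are cells of a continuum, then $I$ and $I^\pi$ describe the same set of densities by means of two partitions.

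**3. System independence.** If $p_2,q_2$ are strictly positive distributions on a two-element set, then
$$\{q\otimes q_2:q\in I\}\circ(p\otimes p_2)=(I\circ p)\otimes q_2 .$$

This is a special case of Uffink's requirement. The second system is an independent coin whose bias has become known.

**4. Weak subset independence.** Let $S$ be the disjoint union of $S_1$ and $S_2$, let $I_j$ be a constraint on $S_j$, and let
$$I=\{\beta q_1+(1-\beta)q_2:\ q_j\in I_j,\ 0\le\beta\le1\}.$$
Then $q=I\circ p$ satisfies $q(\cdot|S_j)=I_j\circ p(\cdot|S_j)$ whenever $q(S_j)>0$.

*Strong* subset independence makes the same demand also when $\beta$ is fixed at a value in $(0,1)$.

**5. No information.** If $I$ contains all distributions, then $I\circ p=p$.

In place of a functional we use two conditions of the kind employed by Paris and Vencovská (1990) and Csiszár (1991).

**O. Obstinacy.** If $I\circ p\in I'\subset I$, then $I'\circ p=I\circ p$.

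**C. Continuity.** For each $S$, the posterior is jointly continuous in $p$ and $I$, with the Hausdorff metric on constraints.

Any rule that selects the unique maximizer of a functional $F(q,p)$ obeys O. It obeys C if $F$ is continuous.

## 3 Justification by consistency: weak subset independence

Call $f:\mathbb R\to(-\infty,\infty]$ a *generator* if:

- it is convex and lower semicontinuous, and has a finite minimum at $1$;
- it is strictly convex on $J=\{f<\infty\}$, and $J\subset[0,\infty)$;
- $\inf J=0$ or $\sup J=\infty$.

A generator need not be differentiable. Let $R_f$ be the rule which minimizes over $I$ the expression

$$G_f(q,p)=\inf_{t>0}\ \sum_i p_i\,f(t\,q_i/p_i). \tag{2}$$

**Theorem 1.** *A rule on finite problems with regular constraints satisfies axioms 1, 2, 4, 5, O and C if and only if it equals $R_f$ for a generator $f$. The generator is unique up to $f\mapsto cf+d$ with $c>0$.*

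The free factor $t$ accounts for axiom 4. Because of it the minimization runs over unnormalized measures, and then two subsets do not compete for a fixed total probability. The substance of the theorem is that, given the other conditions, there is no other way to satisfy the axiom.

Minimizing a divergence over a scale factor is a known device, used for other purposes by Lantéri (2020) and by Broniatowski and Stummer (2021). What is new here is the characterization.

## 4 Justification by consistency: system independence

Consider the power means of the ratio of posterior to prior,

$$M_s(q,p)=\Big(\sum_i p_i\,(q_i/p_i)^s\Big)^{1/s}.$$

As usual, $M_0$ is the geometric mean, $M_\infty$ the maximum and $M_{-\infty}$ the minimum. For $s\le0$ we put $M_s=0$ if some $q_i$ vanishes.

**Theorem 2.** *A rule on finite problems with regular constraints satisfies axioms 1–5, O and C if and only if it is the MREP or one of the rules*

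$$\text{maximize}\quad U_{ab}(q,p)=\frac{M_b(q,p)}{M_a(q,p)}, \tag{3}$$

*where $-\infty\le b\le1\le a\le\infty$, $b<a$, and $(a,b)$ is none of $(\infty,1)$, $(1,-\infty)$, $(\infty,-\infty)$.*

*These rules are pairwise distinct. Those which extend continuously to all nonempty closed convex constraints are exactly the MREP and the rules with $b>0$. The extensions satisfy the same axioms.*

Since $U_{ab}$ is multiplicative on product distributions, these rules obey system independence in Uffink's full sense. That is, when only products $q_1\otimes q_2$ with $q_j\in I_j$ compete, the product of the separate posteriors is selected.

For a uniform prior, $\log U_{ab}$ is an affine function of the logarithmic norm entropy of Ghosh and Basu (2019). That entropy is related to the escort entropies of Bercher (2011), which Jizba and Korbel (2019) exclude because they lack the sum form. Within the range of Theorem 2, the weak axiom does not exclude them.

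## 5 The place of the Rényi entropies

By the *Rényi rule* of order $r\in\mathbb R$ we mean the maximization of (1) with

$$\phi_r(x)=-\frac{x^{1+r}}{r(1+r)},\qquad \phi_0(x)=-x\log x,\qquad \phi_{-1}(x)=\log x .$$

For $r>-1$ these are Uffink's rules, and $r=0$ is the MREP. Because $M_1=1$, the order $r>0$ corresponds to $(a,b)=(1+r,1)$ in (3), and the order $r<0$ to $(a,b)=(1,1+r)$.

**Theorem 3.** *For a rule satisfying the conditions of Theorem 1, the following are equivalent:*

*(i) it obeys strong subset independence;*

*(ii) it always selects the unique maximizer of (1), for some concave $\phi$ that is finite on $(0,\infty)$;*

*(iii) it is a Rényi rule.*

Combine this with the last part of Theorem 2. For rules defined on all nonempty closed convex constraints on finite sets, axioms 1, 2, 5, O, C and strong subset independence characterize the Rényi rules with $r>-1$. Thus the finite form of Uffink's theorem follows with no functional, no differentiability and no system independence.

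Theorem 3 also shows that his conjecture fails in both directions. The rules (3) with $a>1>b$ obey the weak axiom but are not of the form (1). Conversely, a rule (1) with continuous, strictly concave $\phi$ obeys 1, 2, 5, O and C, so it obeys the weak axiom only if it is a Rényi rule.

For example, $\phi(x)=-x^2-x^3$ violates axiom 4. It does not give a Rényi rule, because any three positive numbers occur among the ratios $q_i/p_i$ of a solution under one linear constraint. The Lagrange conditions then show that smooth functions giving the same rule have affinely related derivatives.

## 6 Extension to the continuum

Let $P$ be a prior on an arbitrary measurable space. For a probability density $q$ with respect to $P$, put $G_f(q)=\inf_{t>0}\int f(tq)\,dP$.

Suppose $f(0)<\infty$. Then $R_f$ is defined on finite sets for every nonempty closed convex constraint. Given a convex set $I$ of densities and a finite partition $\mathcal A$ into cells of positive probability, apply $R_f$ to the closure of the set of cell probabilities allowed by $I$. Denote the resulting step density by $q_{\mathcal A}$.

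**Theorem 4.** *Let $f$ be a generator with $f(0)<\infty$. Let $I$ be a convex, $L^1(P)$-closed set of densities on which $G_f$ is not identically infinite. Then $G_f$ has at most one minimizer on $I$, and it has one if $f(x)/x\to\infty$ as $x\to\infty$. Whenever the minimizer exists, $q_{\mathcal A}$ converges to it in $L^1(P)$ along the net of finite partitions.*

In particular, for $0<b<1<a<\infty$ the rule (3) has a unique solution on every closed convex set containing a density with $M_a<\infty$. On this domain the axioms are verified as in the finite case, with integrals in place of sums. So the additional rules occur in Uffink's own setting as well.

## 7 The Judy Benjamin problem

In this problem there are three states $A,B,C$, and the information fixes $q(A|A\cup B)$. Van Fraassen, Hughes and Harman (1986) impose four desiderata:

1. The rule conditionalizes if the given value is $0$ or $1$.
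2. It changes nothing if the prior satisfies the constraint.
3. The odds of $C$ against $A$ change by a factor that depends only on the prior and posterior odds of $B$ against $A$.
4. The rule is symmetric in $A$ and $B$.

Uffink thought it likely that only the Rényi rules meet these demands. In fact every $R_f$ with $f(0)<\infty$ does. The minimizing vector $x=tq/p$ in (2) has $x_C=1$, while $(x_A,x_B)$ minimizes $p_Af(x_A)+p_Bf(x_B)$ along the prescribed ray. The four desiderata follow at once, the factor in the third being $1/x_A$.

The answers are not all those of a Rényi rule. Let $f$ be differentiable on $(0,\infty)$ and put $h(x)=xf'(x)$. The solution is characterized by $p_Ah(x_A)+p_Bh(x_B)=0$. Any pair $x_A<1<x_B$ arises for a suitable prior, so the answers determine $h$ up to a constant factor. For the rule (3) one has $h=x^a-x^b$. When $0<b<1<a<\infty$, this is not proportional to the function $h$ of any Rényi rule.

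## 8 Conclusions

Among obstinate and continuous rules on finite problems with regular constraints, uniqueness, invariance, axiom 5 and weak subset independence leave a whole convex function free. System independence reduces this freedom to two parameters. Strong subset independence reduces it to one, whether or not system independence is imposed. A defence of the Rényi entropies by these axioms must therefore defend the strong version. It must explain why learning the probability of a subset should never affect how other information is processed within that subset.

The classification itself concerns finite state spaces. On a continuum, Theorem 4 identifies the limits of the finite rules under the conditions stated there. We make no claim about rules that are not such limits.

## 9 Appendix

We represent a constraint $I$ by the closed convex cone

$$K=\{(tq_i/p_i)_{i\in S}:\ t\ge0,\ q\in I\}.$$

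A nonzero $x\in K$ *solves* $K$ if the posterior is proportional to $(p_ix_i)$. Solutions are determined up to a positive factor, and the weights $p_i$ need not be normalized. In this language:

- axiom 2 says that if $x$ solves $K$, then $x\circ\pi$ solves $\{y\circ\pi:y\in K\}$;
- axiom 4 says that each nonzero component of a solution of $K_1\oplus K_2$ solves the corresponding $K_j$;
- axiom 5 says that the constant vector $\mathbf 1$ solves $\mathbb R_+^S$.

We write

$$\langle g,x\rangle=\sum_ip_ig_ix_i,\qquad H(g)=\{x\ge0:\langle g,x\rangle\ge0\}.$$

The cone $H(g)$ represents the constraint $\sum g_iq_i\ge0$. If $g$ has a positive entry, this constraint is regular and depends continuously on $g$. Both facts follow by mixing with the point mass at that entry.

### 9.1 Theorem 1: the 'if' part and uniqueness of the generator

Let $f$ be a generator, let $J^\circ$ be the interior of $J$, and put

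$$\Phi(x)=\sum_ip_if(x_i),\qquad \Gamma_f=\{(g,x):g\in\partial f(x)\}.$$

The function $f$ grows at least linearly at infinity. Hence for small $|g|$ the function $f(x)-gx$ has a unique minimizer $\xi(g)$. This minimizer is continuous and nondecreasing in $g$, and $\xi(0)=1$. In particular, $\Gamma_f$ contains points with $gx>0$ and points with $gx<0$.

**Lemma 1.** *On a regular cone $K$, the function $\Phi$ has a unique minimizer, and it is nonzero. A point $x\in K$ is the minimizer if and only if there is a vector $g$ with*
$$g_i\in\partial f(x_i),\qquad K\subset H(g),\qquad\langle g,x\rangle=0 .$$
*If $K=H(g')$ and $g'$ has a positive entry, one may take $g=\lambda g'$ with $\lambda\ge0$.*

*Proof.* Since $\inf J=0$ or $\sup J=\infty$, every strictly positive vector has a multiple in $(J^\circ)^S$. So $K$ meets the interior of the domain of $\Phi$. Compactness of sublevel sets and strict convexity give a unique minimizer. It is not $0$: either $f(0)=\infty$, or $f$ is finite and strictly decreasing on $[0,1]$.

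For the rest, use the standard optimality condition (Rockafellar 1970, Theorem 27.4). If a convex set meets the interior of the domain of a proper convex function, then a point of the set is a minimizer exactly when minus some subgradient there is normal to the set. Apply this to $K$. For the last assertion apply it to the half-space $\langle g',x\rangle\ge0$ of $\mathbb R^S$, noting that $f=\infty$ on the negative axis. ∎

If $f(0)<\infty$, the first sentence of the lemma holds for every nonzero closed convex cone in $\mathbb R_+^S$, by the same argument.

The rule $R_f$ selects the ray of this minimizer. Axioms 1 and 5 and condition O are immediate. Axiom 2 holds because composition with $\pi$ preserves $\Phi$. Axiom 4 holds because $\Phi$ is minimized separately on the two summands of $K_1\oplus K_2$.

For C, let $(p^n,I^n)\to(p,I)$, with objectives $\Phi_n,\Phi$ and minimizers $x^n,x$. Every $y\in K\cap(J^\circ)^S$ is a limit of points $y^n\in K^n$, and
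$$\Phi_n(x^n)\le\Phi_n(y^n)\to\Phi(y).$$
Thus $(x^n)$ is bounded. Each limit point $z$ lies in $K$ and satisfies $\Phi(z)\le\Phi(y)$ by lower semicontinuity. Letting $y$ tend to $x$ along a segment gives $\Phi(z)\le\Phi(x)$, so $z=x$.

Now suppose $R_f=R_k$ for generators $f$ and $k$. Take two points of $\Gamma_f$ with $x$-coordinates different from $1$. Add the point $(0,1)$ and points with both signs of $gx$. Regard these points as states, and choose positive weights with $\langle g,x\rangle=0$.

By Lemma 1, $x$ is the $f$-minimizer on $H(g)$. Hence some multiple $tx$ is the $k$-minimizer, and $\lambda g_i\in\partial k(tx_i)$ for some $\lambda\ge0$. The point $(0,1)$ forces $t=1$, and then $\lambda>0$. Since the roles of $f$ and $k$ can be exchanged, their domains have the same interior. Moreover $k'/f'$ takes the same positive value at any two points other than $1$ where both derivatives exist. Therefore $k=cf+d$.

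### 9.2 Theorem 1: the 'only if' part

Assume axioms 1, 2, 4, 5, O and C. We shall fit the solutions of half-space constraints onto one monotone curve, which will be the graph of $\partial f$. The general idea of recovering a separable objective from consistency goes back to Lensberg (1987), Young (1987) and Csiszár (1991). Their consistency axioms allow the total assigned to a subset to be held fixed. Ours does not, and Lemmas 4 and 5 make up for this.

We shall use repeatedly that a permutation preserving both the weights and the cone fixes every solution. This follows from axioms 1 and 2.

**Lemma 2.** *Let $g$ have a positive entry, let $x$ solve $H(g)$, and let $\pi,p'$ be as in axiom 2. Then $x\circ\pi$ solves $H(g\circ\pi)$.*

*Proof.* Suppose first that $p'$ is constant on each fibre of $\pi$. By symmetry the solution of $H(g\circ\pi)$ is constant on fibres, so it lies in $\{y\circ\pi:y\in H(g)\}$. By O and axiom 2 it is $x\circ\pi$, up to a factor.

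If the weights in each fibre have rational ratios, subdivide further by a map $\rho$ so that they become equal. Then $x\circ\pi\circ\rho$ solves $H(g\circ\pi\circ\rho)$. By O it also solves $\{y\circ\rho:y\in H(g\circ\pi)\}$, and axiom 2 gives the claim.

The general case follows from C, by approximating $p'$ while keeping its image $p$ fixed. ∎

**Lemma 3.** *Let $g$ have a positive entry and let $x$ solve $H(g)$. Then $g_i\le g_j$ implies $x_i\le x_j$. The vector $x$ is nonconstant exactly when $\langle g,\mathbf 1\rangle<0$, and in that case $\langle g,x\rangle=0$.*

*Proof.* By axiom 5 and O, the solution is constant exactly when $\mathbf 1\in H(g)$.

Suppose $x_i>x_j$. Split off a piece of small weight $\varepsilon$ from each of the states $i$ and $j$. By Lemma 2, the lifted vector $x$ solves the lifted half-space $H$. Let $\sigma$ exchange the two pieces.

The cone $H\cap\sigma H$ is regular, since $\sigma$ fixes a state where $g>0$. It is $\sigma$-invariant, so its solution is fixed by $\sigma$. As $\sigma x\ne x$, condition O shows that $x\notin H\cap\sigma H$. Thus $\sigma x\notin H$, which means

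$$\langle g,x\rangle+\varepsilon(g_j-g_i)(x_i-x_j)<0 .$$

Since $\langle g,x\rangle\ge0$, we get $g_i>g_j$. Letting $\varepsilon\to0$ gives $\langle g,x\rangle=0$. ∎

**Lemma 4.** *For regular cones $K_1,K_2$ and any positive weights, both components of a solution of $K_1\oplus K_2$ are nonzero.*

*Proof.* By axiom 2 we may assume that both cones have the same number $n$ of states. Let $X$ be the space of pairs consisting of unnormalized positive weights and a regular constraint on $n$ states. It is path connected, by linear interpolation of weights and of convex sets.

For $A,B\in X$, write $A\sim B$ if the solution of $A\oplus B$ has two nonzero components. This relation is symmetric. It is reflexive because the two copies in $A\oplus A$ can be exchanged.

For transitivity, suppose $A\sim B$ and $B\sim C$, and let $(z_A,z_B,z_C)$ solve $A\oplus B\oplus C$. By axiom 4, the pair $(z_A,z_B)$ either vanishes or solves $A\oplus B$. Hence $z_A=0$ if and only if $z_B=0$. The same holds for $z_B$ and $z_C$. So all three components are nonzero, and axiom 4 gives $A\sim C$.

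By C the equivalence classes are open. Since $X$ is connected, there is only one class. ∎

Call $(p,g)$ a *test* if $g$ has a positive entry and there is a marked state $0$ with $g_0=0$. The marked state forms a direct summand of $H(g)$. By Lemma 4 we can therefore normalize the solution by $x_0=1$, and the normalized solution is continuous in $(p,g)$. Call the test *active* if $\langle g,\mathbf 1\rangle<0$.

**Lemma 5.** *Let $(p,g)$ and $(p',g')$ be active tests with normalized solutions $x$ and $x'$. For some $\lambda>0$, the test $(p\oplus p',\,g\oplus\lambda g')$ has normalized solution $x\oplus x'$.*

*Proof.* For $0\le\theta\le1$, let $(z,z')$ be the solution of $H((1-\theta)g\oplus\theta g')$ with total mass one. Put $u=\langle g,z\rangle$ and $u'=\langle g',z'\rangle$. These are continuous in $\theta$, and Lemma 3 gives

$$(1-\theta)u+\theta u'=0 .$$

At $\theta=0$ we have $u=0$. Also $z'$ is then constant by Lemma 3, so $u'\le0$. At $\theta=1$ we likewise have $u'=0$ and $u\le0$. Hence $u=u'$ for some $\theta$, and for that $\theta$ both vanish.

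The solution then lies in the smaller cone $H(g)\oplus H(g')$. By O, axiom 4 and Lemma 4, it equals $(tx,t'x')$ with $t,t'>0$. Neither component is constant, so $0<\theta<1$. Both marked states have coefficient zero, so Lemma 3 gives $t=t'$. Take $\lambda=\theta/(1-\theta)$. ∎

*Construction of the generator.* Enumerate the active tests with rational data as $(p^n,g^n)$, with normalized solutions $x^n$. Join them one at a time by Lemma 5. This yields numbers $\lambda_n>0$ such that every finite part of

$$\Gamma=\{(\lambda_ng^n_i,\ x^n_i):n,i\}$$

occurs in a single test. By Lemma 3, any two points $(g,x),(g',x')$ of $\Gamma$ satisfy

$$x<x'\ \Longrightarrow\ g<g'. \tag{4}$$

Let $E$ be the set of all coordinates of normalized solutions of tests. For fixed $g$ and $i$, the coordinate $x_i$ is continuous in $p$, and it equals $1$ for any $p$ with $\langle g,\mathbf 1\rangle\ge0$. So $E$ is an interval containing $1$. By continuity, the $x$-coordinates of $\Gamma$ are dense in $E$.

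The test with equal weights and $g=(0,1,-N)$ has $x_1\ge1$ and $x_1\ge Nx_2$. Since $N$ is arbitrary, $\inf E=0$ or $\sup E=\infty$.

On the interior of $E$ define

$$\gamma(y)=\sup\{g:(g,x)\in\Gamma,\ x\le y\}.$$

By (4) and density, $\gamma$ is finite and strictly increasing. Let $f$ be a primitive of $\gamma$, extended by its limits at the finite endpoints of $E$ and by $\infty$ elsewhere.

For $(g,x)\in\Gamma$ we have $\gamma\le g$ to the left of $x$ and $\gamma\ge g$ to the right. Hence $f(x)$ is finite and $g\in\partial f(x)$, also when $x$ is an endpoint. Since $(0,1)\in\Gamma$, the function $f$ is a generator.

*Identification of the rule.* By Lemmas 1 and 3, each $x^n$ minimizes $\Phi$ on $H(g^n)$. The given rule and $R_f$ are both continuous, so they agree on all active tests. On inactive tests both return the prior.

Finally, let $K$ be any regular cone, with minimizer $x$ and vector $g$ as in Lemma 1. If $g=0$, then $x=\mathbf 1$, which solves $K$ by axiom 5 and O.

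Otherwise $g$ has a positive entry, because $H(g)$ contains a strictly positive vector. Adjoin a marked state. The resulting test has $\Phi$-minimizer $(x,1)$, which is therefore its solution under the given rule. By axiom 4, $x$ solves $H(g)$, and by O it solves $K$. This completes the proof of Theorem 1. ∎

### 9.3 Theorem 2

We begin with the 'if' part. Read $x^0/0$ as $\log x$. The following functions are generators when extended by their limit at $0$, where applicable, and by $\infty$ outside the stated range.

| Rule | $f(x)$ | $G_f$ |
|---|---|---|
| MREP | $x\log x-x$ for $x>0$ | $-\exp\big(-\sum q_i\log(q_i/p_i)\big)$ |
| $a,b$ finite, $b\ne0$ | $x^a/a-x^b/b$ for $x>0$ | $(1/a-1/b)\,U_{ab}^{\,ab/(a-b)}$ |
| $a$ finite, $b=0$ | $x^a/a-\log x$ for $x>0$ | $1/a-\log U_{a0}$ |
| $a=\infty$ | $-x^b/b$ for $0<x\le1$ | $-U_{\infty b}^{\,b}/b$ |
| $b=-\infty$ | $x^a/a$ for $x\ge1$ | $U_{a,-\infty}^{-a}/a$ |

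The last column results from minimizing over $t$ in (2). In the second and third rows the optimum satisfies $t^aM_a^a=t^bM_b^b$. In the last two rows it is $t=1/M_\infty$ and $t=1/M_{-\infty}$.

In each row $G_f$ is a decreasing function of the quantity to be maximized. By Theorem 1 the rules are therefore distinct and obey 1, 2, 4, 5, O and C. Axiom 3 follows because power means are multiplicative and relative entropy is additive.

For the 'only if' part we need a classical functional equation.

**Lemma 6.** *Let $k$ be a nonconstant function on an open interval, differentiable at some point. Suppose that for every small $\sigma>0$ there are constants $\lambda_\sigma\ne0$ and $\mu_\sigma$ with $k(u+\sigma)=\lambda_\sigma k(u)+\mu_\sigma$ wherever both sides are defined. Then $k'(u)=Ae^{ru}$ for some $A\ne0$ and $r\in\mathbb R$.*

*Proof.* The equation spreads differentiability to every point, and gives $k'(u+\sigma)=\lambda_\sigma k'(u)$. A zero of $k'$ would spread in the same way. So $k'$ never vanishes and, being a derivative, has constant sign. The increments of the measurable function $\log|k'|$ depend only on the length of the step. Hence this function is affine. ∎

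Suppose $R_f$ obeys axiom 3. For positive $w_1,w_2,y_1,y_2$ put

$$k(x)=w_1f(y_1x)+w_2f(y_2x).$$

By Lemma 1, $k$ has its minimum at some $s>0$, and $k(s\,\cdot)$ is a generator. Take the coin in axiom 3 to have prior proportional to $(w_1,w_2)$ and posterior proportional to $(w_1y_1,w_2y_2)$. The joint cone is $\{x\otimes y:x\in K\}$, and on it $\Phi$ is proportional to $\sum p_ik(x_i)$.

So axiom 3 says that $k(s\,\cdot)$ and $f$ generate the same rule. By uniqueness of the generator, the family

$$\mathcal F=\{cf(s\,\cdot)+d:\ c,s>0,\ d\in\mathbb R\}$$

is closed under addition. There are three cases.

*Case $J^\circ=(0,\infty)$.* The function $\psi(u)=f(e^u)$ is locally Lipschitz. Let $V$ be the linear span of its translates and the constants. We claim that $\dim V\le3$.

Otherwise, three translates together with the constant $1$ are linearly independent. Then their value vectors at four suitable points $u_1,\dots,u_4$ are independent too, and the positive combinations of these vectors fill an open subset of $\mathbb R^4$. Because $\mathcal F$ is closed under addition, each such combination has the form

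$$\big(c\,\psi(u_l+\sigma)+d\big)_{l=1,\dots,4}.$$

But these vectors lie in a locally Lipschitz image of $\mathbb R^3$, which has measure zero in $\mathbb R^4$. This proves the claim.

A translation invariant space of continuous functions on $\mathbb R$, of finite dimension $n$, is the solution space of a homogeneous linear differential equation of order $n$ with constant coefficients (Anselone and Korevaar 1964). Since $V$ contains the constants, $\psi'$ satisfies such an equation of order at most two, with real coefficients.

Now $\psi'(u)$ has the sign of $u$. This excludes both nonreal roots and a single exponential. Up to a positive factor, $\psi'(u)$ is therefore $e^{au}-e^{bu}$ with $a>b$, or $ue^{au}$.

In the first case, convexity of $f$ requires $(a-1)x^{a-b}\ge b-1$ for all $x>0$, so $a\ge1\ge b$. In the second it requires $(a-1)\log x+1\ge0$ for all $x>0$, so $a=1$. These are the first three rows of the table.

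*Case $J^\circ=(0,m)$ with $m<\infty$.* For $0<y<1$ we have $f(x)+f(yx)=cf(sx)+d$. Comparing domains gives $s=1$, and $c\ne1$ because $f(y\,\cdot)$ is not constant. Lemma 6, applied to $f(e^u)$, gives $f'(x)=Ax^{b-1}$ on $(0,m)$. The minimum at $1$ forces $A<0$ and $m=1$. Strict convexity forces $b<1$. This is the fourth row.

*Case $J^\circ=(m,\infty)$ with $m>0$.* The same argument with $y>1$ gives $f'(x)=Ax^{a-1}$ with $A>0$, $m=1$ and $a>1$. This is the fifth row.

It remains to consider constraints that are not regular. For the MREP and for $b>0$ we have $f(0)<\infty$. So the solution is unique on every nonempty closed convex constraint, and the axioms are verified as before. The objective is jointly continuous in $p$ and in $q$ on the closed simplex, so its unique maximizer is continuous.

Let now $b\le0$. Take a uniform prior on three states, and the two cones generated by the segments

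$$\big(1+\eta s,\ 1-\eta s,\ \varepsilon(2\pm s)\big),\qquad -1\le s\le1,$$

where $0<\eta<1$. As $\varepsilon\to0$ both constraints tend to the same limit.

Put $\kappa=1$ if $b<0$, and $\kappa=1/3$ if $b=0$. Then $\varepsilon^{-\kappa}U_{ab}$ converges uniformly in $s$ to $W(\eta s)(2\pm s)^\kappa$, where $W$ is positive, continuous, even and independent of $\eta$. Fix $\eta$ so small that, for the plus sign, the limit function is larger at $s=1$ than anywhere on $[-1,0]$.

The maximizers then accumulate only at $s>0$ for the plus sign, and only at $s<0$ for the minus sign. Hence there is no continuous extension. ∎

### 9.4 Theorem 3

By definition, (iii) implies (ii). It also implies (i). Indeed $\phi_r(\tau x)$ is a positive multiple of $\phi_r(x)$ plus an affine function of $x$. So for fixed $\beta$, the sum (1) is a constant plus a positive combination of the two conditional sums.

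Both (i) and (ii) imply strong subset independence in the special case $\beta=p(S_1)$. For (ii) this holds because (1) is then the prior average of the conditional sums. We show that this special case forces $R_f$ to be a Rényi rule. Put

$$Z=\{(x,gx):(g,x)\in\Gamma_f\}\subset\mathbb R^2 .$$

Suppose first that $Z$ lies in a line. Since $(1,0)\in Z$, every subgradient at $x>0$ then equals $A(1-1/x)$, for a constant $A>0$. A finite positive endpoint of $J$ would belong to $J$ and carry a half-line of subgradients, so there is none. Thus $f=A(x-\log x)+d$, which gives the order $r=-1$.

Otherwise the convex hull of $Z$ has interior points on both sides of the horizontal axis. Hence it has an interior point $(m,0)$, with $m>0$. Any interior point is the barycentre of finitely many points of $Z$ with positive weights, and any finite list of points of $Z$ can be included among them.

Fix a point $(g_+,x_+)\in\Gamma_f$ with $g_+>0$. Let $\mu\ne0$ be so small that $|\mu|<g_+$, that $\xi(\mu)$ is defined and positive, and that $(m,\pm m\mu)$ are interior points.

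Form sets of states $S_1,S_2$ from points of $\Gamma_f$. Let each have total weight $1/2$ and contain $(g_+,x_+)$. Arrange that the barycentres of $(x_i,g_ix_i)$ are $(m,m\mu)$ on $S_1$ and $(m,-m\mu)$ on $S_2$. Include in $S_1$ the point $(\mu,\xi(\mu))$ and two points with different $x$-coordinates.

Then $\langle g,x\rangle=0$, so $x$ solves $H(g)$ by Lemma 1. The posterior gives probability $1/2$ to each subset, and the conditional means of $g$ are $\mu$ and $-\mu$. By O, it is also the posterior under the narrower regular constraint

$$q(S_1)=\tfrac12,\qquad \mathbb E_q[g|S_1]\ge\mu,\qquad \mathbb E_q[g|S_2]\ge-\mu .$$

By the special case of strong subset independence, the restriction of $x$ to $S_1$ solves $H(g-\mu)$. Lemma 1 yields $t>0$ and $\lambda\ge0$ with

$$\lambda(g_i-\mu)\in\partial f(tx_i)\qquad(i\in S_1). \tag{5}$$

Here $\lambda>0$, since $x$ is not constant on $S_1$. The point $(\mu,\xi(\mu))$ shows that $t=1/\xi(\mu)$, whichever further points are included in $S_1$. In particular $tJ^\circ\subset J$.

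If $t$ were $1$, then (5) at two points of differentiability would give $\lambda=1$ and $\mu=0$. So $t\ne1$. Since $\xi$ is continuous and monotone, $t$ takes every value in a punctured neighbourhood of $1$ as $\mu$ varies. It follows that $J^\circ=(0,\infty)$.

For fixed $\mu$, (5) gives

$$f'(ty)=\lambda\,(f'(y)-\mu)$$

for all $y$ outside a countable set. The factor $\lambda$ does not depend on $y$, because any two points can be included in $S_1$ together. By right continuity the equation holds everywhere for the right derivative $f'_+$.

Lemma 6 now applies to the increasing function $f'_+(e^u)$, which is therefore continuous and vanishes at $u=0$. We obtain $f'(x)=A(x^r-1)/r$, or $f'(x)=A\log x$ when $r=0$, with $A>0$. By the table in section 9.3, this generates the Rényi rule of order $r$. ∎

### 9.5 Theorem 4

Normalize $f(1)=0$. Then $f\ge0$, and $y\le C(1+f(y))$ for some constant $C$ and all $y\geq 0$. Let $K=\{tq:t\ge0,\ q\in I\}$, which is a closed convex cone in $L^1$, and let $\Phi(y)=\int f(y)\,dP$.

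If $\Phi(t_0q)<\infty$ with $t_0>0$, then by monotone convergence $(\Phi(tq)-f(0))/t$ decreases to $f'(0+)<0$ as $t\downarrow0$. So $0$ is not a minimizer of $\Phi$ on $K$, and minimizing $\Phi$ there is equivalent to minimizing $G_f$ on $I$. The infimum over $t$ in $G_f$ is attained when it is finite, by coercivity and Fatou's lemma.

Strict convexity gives uniqueness. If $f(x)/x\to\infty$, the sublevel sets of $\Phi$ are closed, convex and uniformly integrable, hence weakly compact. This gives existence.

Let $x$ be the minimizer on $K$, let $x_{\mathcal A}$ be the minimizer for the partition $\mathcal A$, and put $\bar x_{\mathcal A}=\mathbb E[x|\mathcal A]$. Then $\bar x_{\mathcal A}\to x$ in $L^1$, and by Jensen's inequality

$$\Phi(x_{\mathcal A})\le\Phi(\bar x_{\mathcal A})\le\Phi(x).$$

We claim that $\Phi(x_{\mathcal A})\to\Phi(x)$. For $0\le c<\Phi(x)$, the bounded convex set $B=\{\Phi\le c\}$ lies at positive distance from $K$. If $f$ is superlinear, this follows from weak compactness. Otherwise $f$ is uniformly continuous on $[0,\infty)$. Then $\Phi$ is uniformly continuous on the nonnegative functions in $L^1$, and the same conclusion follows.

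By separation there are a bounded function $g$ and a $\delta>0$ with $\int gy\,dP\ge0$ on $K$ and $\int gy\,dP\le-\delta$ on $B$. Increasing $g$ slightly and halving $\delta$, we may take $g$ to be a simple function. Whenever $g$ is constant on the cells of $\mathcal A$, we have $\int gx_{\mathcal A}\,dP\ge0$, and so $\Phi(x_{\mathcal A})>c$. This proves the claim.

The midpoint of $x_{\mathcal A}$ and $\bar x_{\mathcal A}$ is feasible for $\mathcal A$. Hence

$$\int\Big[\frac{f(x_{\mathcal A})+f(\bar x_{\mathcal A})}2-f\Big(\frac{x_{\mathcal A}+\bar x_{\mathcal A}}2\Big)\Big]dP\ \le\ \frac{\Phi(x)-\Phi(x_{\mathcal A})}2\ \to\ 0 .$$

The integrand is nonnegative. By strict convexity it is bounded away from zero wherever the two arguments differ by at least $\varepsilon$ and lie in a fixed compact set $\{f\le L\}$. By Markov's inequality they lie in that set except with probability at most $2\Phi(x)/L$. Thus $x_{\mathcal A}\to x$ in probability.

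Since $f$ is continuous on $J$, Scheffé's lemma gives $f(x_{\mathcal A})\to f(x)$ in $L^1$. The bound $y\le C(1+f(y))$ then gives $x_{\mathcal A}\to x$ in $L^1$. As $x\ne0$, the normalized densities converge too. ∎
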